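# Contracting preference relations in logarithmically many rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mindolin and Chomicki minimally contract a finite preference relation with a loop that handles one stratum of the discarded preferences per round. We ask whether so many rounds are needed. For the prefix contraction, which they compute, the answer is yes: it is P-complete, and a relational algebra program that computes it on all inputs with at most $k$ strata has at least $k-2$ steps. For minimal contraction itself the answer is no. We construct a minimal contraction, with preference protection, by a program of size $O(\log k)$. This is optimal for programs whose selections use equality and order comparisons. The method also finds an inclusion-maximal transitive subrelation of any binary relation on $n$ elements in matrix multiplication time, and in NC². The best earlier bound known to us is cubic for dense relations. As a by-product, the largest possible number of minimal contractions on $n$ tuples is $2^{\lfloor n^2/8\rfloor}$, up to a factor $O(n^2)$.

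## 1. Introduction

In the binary relation framework [5], a user's preferences form a strict partial order on database tuples. When the user withdraws some preferences, others usually have to go too, since transitivity would bring the withdrawn ones back. Mindolin and Chomicki [14] call this operation *contraction* and require the removed set to be minimal under inclusion.

Their algorithm divides the withdrawn preferences into *strata* and runs one round of relational algebra queries per stratum. Each round needs the output of the previous one. The result is a distinguished minimal solution, the *prefix* contraction.

**Example 1.** Ann ranks $n$ cameras by price, $x_1\succ\dots\succ x_n$. She then decides that only neighbours in the list are similar enough to compare, and withdraws $x_i\succ x_j$ whenever $j\ge i+2$. She can no longer keep two consecutive preferences $x_i\succ x_{i+1}\succ x_{i+2}$. So the minimally contracted relations are the maximal matchings of a path. There are $n-2$ strata, and the algorithm of [14] works up the list in $n-2$ rounds.

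In this example one could obviously work on distant parts of the list at once. In general that is unsafe: surviving preferences may connect distant parts, and separately chosen preferences may combine into a withdrawn one. This suggests the question we study: *how many rounds does minimal contraction need?* We have not found it in the literature.

Our results, all for finite relations, are as follows.

- First, a preference-protecting minimal contraction for $k$ strata can be computed by a relational algebra program of size $O(\log k)$ (Theorems 1 and 2).
- Second, size $\Omega(\log k)$ is necessary when selections use equality and order comparisons (Theorem 3).
- Third, the prefix contraction needs $k-2$ steps, whatever the selection predicates, and is P-complete (Theorem 4). The exponential gap between the two operations thus holds without any complexity assumption.
- Fourth, the construction extends to relations with cycles and runs in matrix multiplication time (Theorem 5). This improves on the $O(n^2+nm)$ bound of Chakraborty, Ghosh, Jha and Roy [3] for dense relations with $m$ pairs.
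- Finally, we determine the largest number of minimal contractions up to a quadratic factor (Theorem 6).

Related work is discussed in Section 8.

## 2. Basic notions

We view a binary relation as a directed graph and write $xy$ for the edge from $x$ to $y$. We put $A\circ B=\{xz\mid \exists y.\ xy\in A\wedge yz\in B\}$, and write $A^=$ for the union of $A$ and the identity. A *preference relation* is a strict partial order (SPO).

An *instance* consists of a finite preference relation $\succ$, a nonempty set $CON\subseteq{\succ}$ of edges to discard, and a transitive set $P^+\subseteq{\succ}-CON$ of edges to protect. The set $P^+$ may be empty. We write $V$ for the set of tuples occurring in $\succ$, and put $n=|V|$ and $m=|{\succ}|$.

**Definition 1** ([14]). A *full contractor* is a relation $P^-$ such that $CON\subseteq P^-\subseteq{\succ}$ and ${\succ}-P^-$ is transitive. It is *minimal* if none of its proper subsets is a full contractor, and *$P^+$-protecting* if it is disjoint from $P^+$.

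Thus $P^-$ is a minimal full contractor exactly when ${\succ}-P^-$ is a maximal transitive subrelation of ${\succ}-CON$. Throughout, "maximal" refers to inclusion.

A *$CON$-detour* is a $\succ$-path from $x$ to $y$ with $xy\in CON$. A full contractor $P^-$ is *prefix* if each of its edges is the first edge, and the only $P^-$-edge, of some $CON$-detour. For finite relations the prefix full contractor exists, is unique, and is minimal [14].

The *number of strata* is the largest number of nodes in a $\succ$-chain formed by end nodes of $CON$-edges.

**Definition 2.** A *program* is a sequence of *steps*. Each step applies selection, projection, product, union or difference to input relations or to results of earlier steps. The last step gives the output. The *cost* of a step is the largest number of columns in its operands and result, and is at least 1. The *size* of a program is the total cost of its steps.

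Unless we say otherwise, selection conditions are Boolean combinations of equality and order comparisons between attributes and constants, as in [14]. Unrolling $t$ rounds of a fixed loop gives a program of size $O(t)$. In particular, the algorithm `minContrFinite` of [14] gives a program of size $O(k)$ for the prefix full contractor on instances with at most $k$ strata.

We let $\omega\ge2$ be any constant such that $n\times n$ Boolean matrices can be multiplied in time $O(n^\omega)$.

## 3. Construction of a minimal full contractor

We build the contracted relation by committing to more and more edges. In the two lemmas below, $R$ is an arbitrary binary relation on $V$.

**Definition 3.** Let $W\subseteq R$ be transitive. The set of edges *compatible* with $W$ is
$$N(W)=\{xy\mid W^=\circ\{xy\}\circ W^=\subseteq R\}.$$

For $R={\succ}-CON$, the set ${\succ}-N(W)$ is the set $C_W$ used in [14] for meet contraction.

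**Lemma 1.** *Let $W\subseteq R$ be transitive.*

1. *$W\subseteq N(W)\subseteq R$.*
2. *$W^=\circ N(W)\circ W^=\subseteq N(W)$.*
3. *If $T$ is transitive and $W\subseteq T\subseteq R$, then $T\subseteq N(T)\subseteq N(W)$.*

*Proof.* Property 1 holds because $W$ is transitive and $W^=$ contains the identity. Property 2 follows from $W^=\circ W^==W^=$. Property 3 follows from Property 1 for $T$ and from $W^=\subseteq T^=$. ∎

Compatible edges cannot in general be added to $W$ together. We now describe large groups that can.

**Definition 4.** A *level function* is a map $\lambda:V\to\{0,\dots,2^r-1\}$. An edge $xy$ is *forward* if $\lambda(x)<\lambda(y)$. We write levels with $r$ bits, the most significant first. Let $D_j$ be the set of forward pairs $xy$ whose levels first differ in bit $j$.

Let $P\subseteq R$ be transitive, with $\lambda(x)\le\lambda(y)$ for all $xy\in P$. The *sweep* of $P$ along $\lambda$ is the relation $W_r$, where
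$$W_0=P,\qquad W_j=W_{j-1}\cup\big(N(W_{j-1})\cap D_j\big).$$

Note that the sweep takes no transitive closures.

**Lemma 2.** *The sweep $W$ is transitive, and $P\subseteq W\subseteq R$. All edges of $W-P$ are forward, and every forward edge of $N(W)$ is in $W$.*

*Proof.* We show by induction that $W_j$ is a transitive subrelation of $R$ and that
$$N(W_j)\cap(D_1\cup\dots\cup D_j)\subseteq W_j.\tag{1}$$
This is clear for $j=0$. Let $j\ge1$. By Lemma 1(1), $W_j\subseteq R$. Only forward edges are ever added, so no edge of $W_j$ decreases the level.

Take $xy,yz\in W_j$. If both are in $W_{j-1}$, so is $xz$. They cannot both be in $D_j$, since bit $j$ of $\lambda(y)$ would be both 1 and 0. In the remaining case, one is in $W_{j-1}$ and the other is in $N(W_{j-1})\cap D_j$. Then $xz\in N(W_{j-1})$ by Lemma 1(2).

The number formed by the first $j$ bits of the level increases along the $D_j$-edge and does not decrease along the other edge. Hence $xz\in D_i$ for some $i\le j$. If $i=j$, then $xz\in W_j$ by construction. If $i<j$, then $xz\in W_{j-1}$ by (1) for $j-1$. So $W_j$ is transitive.

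Lemma 1(3) now gives $N(W_j)\subseteq N(W_{j-1})$. Together with (1) for $j-1$ and the definition of $W_j$, this proves (1) for $j$. Finally, $D_1,\dots,D_r$ cover all forward pairs. ∎

For contraction we need not make all of $\succ$ forward. It is enough that $CON$ be forward.

**Definition 5.** For an instance, let $\lambda(y)$ be the largest number of $CON$-edges on a $(CON\cup P^+)$-path ending in $y$, where the empty path is allowed. The *height* $h$ of the instance is the largest value of $\lambda$.

This function increases along $CON$-edges and does not decrease along $P^+$-edges. The end nodes of the $CON$-edges of a path form a $\succ$-chain, so $h$ is at most the number of strata.

**Theorem 1 (Contraction by a sweep).** *Given an instance, let $R={\succ}-CON$ and let $W$ be the sweep of $P^+$ along the function $\lambda$ of Definition 5. Then ${\succ}-N(W)$ is a $P^+$-protecting minimal full contractor.*

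*Proof.* Suppose that $N(W)$ contains a $CON$-detour, and take a shortest one. It has at least two edges, since $N(W)\subseteq R$. Its last node has a higher level than its first, so one of its edges is forward. By Lemma 2, that edge is in $W$. By Lemma 1(2), it and an adjacent edge of the detour can be replaced by a single $N(W)$-edge. This gives a shorter detour, a contradiction.

Let $T$ be the transitive closure of $N(W)$. It lies in $\succ$ and, as just shown, avoids $CON$. So $W\subseteq T\subseteq R$, and Lemma 1(3) gives $T\subseteq N(W)$. Hence $N(W)$ is transitive.

By the same lemma, $N(W)$ contains every transitive relation between $W$ and $R$, so it is maximal. It contains $P^+$ because $W$ does. ∎

**Example 2.** Consider the following instance from [14]: the total order $x_1\succ\dots\succ x_5$, with $CON=\{x_1x_4,x_2x_5\}$ and $P^+=\emptyset$. The nodes $x_4,x_5$ have level 1 and the others have level 0. The sweep gives $W=\{x_1x_5,x_2x_4,x_3x_4,x_3x_5\}$, and here $N(W)=W$. Besides $CON$, we remove $x_1x_2,x_1x_3,x_2x_3,x_4x_5$. The prefix contraction removes $x_1x_3,x_2x_3,x_2x_4$ instead.

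## 4. Computing the full contractor in relational algebra

A program cannot afford to find the levels one at a time. Algorithm 1 obtains their bits by repeated squaring, without arithmetic. Its parameter $r$ is any integer with $2^r>h$.

**Algorithm 1.** `sweepContr`$(\succ,CON,P^+,r)$

1. $S_0\gets(P^+)^=\circ CON\circ(P^+)^=$
2. For $i=1,\dots,r-1$: $\ S_i\gets S_{i-1}\circ S_{i-1}$
3. $W\gets P^+$; $\ E\gets{\succ}$
4. For $j=1,\dots,r$:
   - $B\gets$ the set of end nodes of the edges in $E\cap S_{r-j}$
   - $W\gets W\cup\{xy\in N(W)\cap E\mid x\notin B\wedge y\in B\}$
   - $E\gets\{xy\in E\mid x\in B\Leftrightarrow y\in B\}$
5. Return ${\succ}-N(W)$

If no bound on $h$ is known, one squares until $S_r$ is empty. This happens at $r=\lceil\log_2(h+1)\rceil$.

**Theorem 2 (Upper bound).** *For every $k\ge1$ there is a program of size $O(\log(k+1))$ that computes a $P^+$-protecting minimal full contractor for all instances of height at most $k$. These include all instances with at most $k$ strata. Sequentially, the same full contractor can be computed in time $O(m^{3/2}\log(h+1))$.*

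*Proof.* Since $P^+$ is transitive, $\lambda(y)$ is the length of a longest $S_0$-path ending in $y$. The relation $S_i\subseteq{\succ}$ consists of the pairs joined by an $S_0$-path of length $2^i$.

We claim that at the start of round $j$, the relation $E$ consists of the $\succ$-edges whose ends agree in the first $j-1$ bits of their levels. We also claim that $B$ then becomes the set of nodes whose bit $j$ is 1. The first claim holds for $j=1$, and the two claims for $j$ imply the first for $j+1$. So it remains to derive the second claim from the first.

If $xy\in E\cap S_{r-j}$, then $\lambda(y)\ge\lambda(x)+2^{r-j}$ while the first $j-1$ bits agree. So bit $j$ of $\lambda(y)$ is 1. Conversely, suppose this bit is 1. Go back $2^{r-j}$ edges along a longest $S_0$-path ending in $y$. We reach a node $x$ with $\lambda(x)=\lambda(y)-2^{r-j}$, and then $xy\in E\cap S_{r-j}$.

Thus line 4 computes the sweep, and the output is correct by Theorem 1. Moreover,
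$$N(W)={\succ}-\{xy\mid\exists uv\in CON.\ ux\in W^=\wedge yv\in W^=\}.$$
So every assignment is a fixed relational algebra expression. Taking $r=\lceil\log_2(k+1)\rceil$ gives the bound on size.

For the sequential bound, compute $\lambda$ in time $O(m)$ in topological order. Evaluate $N(W)$ in two stages:
$$N'=\{xy\in R\mid xv\in R\text{ for all }yv\in W\},$$
$$N(W)=\{xy\in N'\mid uy\in N'\text{ for all }ux\in W\}.$$
For the first stage, count for each $xy\in R$ the nodes $v$ with $yv\in W$ and $xv\in R$. Compare this count with the $W$-outdegree of $y$. The second stage is symmetric. All counts are obtained by listing the triangles of $\succ$, which takes time $O(m^{3/2})$ [4]. With $r=\lceil\log_2(h+1)\rceil$, there are $r+1$ evaluations of $N$. ∎

## 5. Lower bounds

In this section $P^+=\emptyset$.

### 5.1. Arbitrary minimal full contractors

**Theorem 3 (Lower bound for minimal contraction).** *Let $k\ge2$. Suppose that a program with equality and order comparisons outputs some minimal full contractor for every instance with at most $k$ strata. Then its size is at least $\log_2(k-1)-2$.*

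*Proof.* Let the size be $s$. Take Example 1 with $n=k+2$, which has $k$ strata. Let the price be the only attribute, and let all prices exceed the constants of the program. Then every selection condition is expressible by $\succ$ and equality without quantifiers.

The relation $CON$ is defined by $\exists z\,(x\succ z\wedge z\succ y)$. In the usual translation into first-order logic, a step raises the quantifier rank by at most its cost. So the contracted relation $T$ is defined in $(V,\succ)$ by a formula of rank at most $q=s+1$.

On two finite linear orders with at least $2^q$ elements each, the duplicator wins the $q$-round Ehrenfeucht–Fraïssé game [13, Chapter 3]. Play this game separately before and after an edge $x_ix_{i+1}$. It follows that the formula has the same value on all such edges with at least $2^q$ nodes on each side.

If $n\ge2^{q+1}+4$, there are three consecutive edges of this kind. If all three are in $T$, then $T$ is not transitive. If none is, the middle one can be added, so $T$ is not maximal. Hence $n\le2^{q+1}+3$, that is, $k-1\le2^{s+2}$. ∎

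### 5.2. Prefix full contractors

We now show that the prefix contraction evaluates Boolean circuits, with one stratum per layer. Call a relation *layered* if its nodes are divided into numbered layers and every edge goes from some layer $i$ to layer $i-1$.

**Lemma 3.** *Let $R$ be layered, let ${\succ}\supseteq R$ be an SPO, and let $CON={\succ}-R$. Let $T={\succ}-P^-$, where $P^-$ is the prefix full contractor. Call a node* active *if it starts a $T$-edge. Then an edge $xy\in R$ is in $P^-$ if and only if $y$ is active. Consequently, a node is active if and only if it has an inactive $R$-successor.*

*Proof.* ($\Leftarrow$) Let $yv\in T\subseteq R$. The pair $xv$ skips a layer, so $xv\notin R$. Transitivity of $T$ gives $xy\notin T$.

($\Rightarrow$) The edge $xy$ starts a $CON$-detour whose other edges are in $T$. Since $xy\notin CON$, the detour has a second edge. So $y$ is active. ∎

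An *alternating circuit* of depth $d$ has its inputs in layer 0 and its output gate in layer $d$. Each gate reads only the preceding layer, and layers of AND gates alternate with layers of OR gates. We use two known facts.

- **(A)** Evaluating alternating circuits is P-complete under logarithmic-space reductions [8, Chapter 6].
- **(B)** For every $d\ge2$ there is a polynomial-size family of alternating circuits of depth $d$ whose functions have no polynomial-size circuits of depth $d-1$ [16, 10]. Here fan-in is unbounded, and negations are allowed and do not count towards depth.

**Theorem 4 (Lower bounds for prefix contraction).**

1. *Let $k\ge3$. A program that outputs the prefix full contractor for every instance with at most $k$ strata has at least $k-2$ steps. This holds even if selections may use arbitrary fixed predicates on tuples.*
2. *Deciding whether a given edge belongs to the prefix full contractor is P-complete, even when $\succ$ is a total order.*

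*Proof.* Take an alternating circuit of depth $d$. Replace every gate by NAND, and negate the inputs if layer 1 consisted of OR gates. By induction, the former OR gates keep their values and the former AND gates have their values negated.

Let $R$ contain an edge from each gate to each node it reads. Add a node $\bot$ in layer $-1$, and an edge to $\bot$ from each input that is true in the NAND circuit. Then $R$ is layered and $\bot$ is inactive. By Lemma 3, for any SPO ${\succ}\supseteq R$ and $CON={\succ}-R$, the active nodes are exactly the true nodes of the NAND circuit.

*Part 1.* Use the family in (B) with $d=k-1$, and let $x\succ y$ whenever $x$ is in a higher layer than $y$. End nodes of $CON$-edges lie in layers $-1,\dots,d-1$, so there are at most $k$ strata. The set $V$ and the relation $\succ$ do not depend on the input bits. Membership of a pair in $CON$ is a constant, an input bit, or a negated input bit.

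Fix a correct program with $s$ steps. Introduce a gate for each step and each possible row of its result. Union and projection become OR gates. Product and difference become AND gates, the latter with one negated input. A selection becomes a wire or the constant 0, since its predicate depends only on the row.

The program is fixed, so the resulting circuits have polynomial size and depth at most $s$. One more OR gate tests whether the output node is active. This computes the function in (B), or its negation, in depth at most $s+1$. Hence $s+1\ge d=k-1$.

*Part 2.* The problem is in P by [14]. For hardness we use (A), and may assume that the output gate $o$ is an OR gate. Add a node $t$ in a new top layer, with a single $R$-edge from $t$ to $o$. Let $\succ$ be a total order that lists higher layers first. By Lemma 3, the new edge is in the prefix full contractor exactly when the circuit outputs 1. The construction takes logarithmic space. ∎

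So the number of rounds of `minContrFinite` is optimal, up to a constant factor, for the full contractor it computes.

## 6. Relations with cycles

The sweep also applies to relations that are not contained in an SPO. Such relations arise when old preferences are united with conflicting new ones. We first show how to run a sweep in matrix multiplication time.

**Lemma 4.** *If $\lambda:V\to\{0,\dots,n-1\}$ is a bijection, then a sweep along $\lambda$ can be computed in time $O(n^\omega)$, and in NC².*

*Proof.* There are $r=\lceil\log_2n\rceil$ rounds. Each is computed by uniform polynomial-size circuits of constant depth and unbounded fan-in. This gives NC².

For the time bound, write $N_j=N(W_j)$. By Definition 3, the complement of $N_0$ is obtained by two Boolean matrix products. A *block* of round $j$ is a class of nodes whose levels share their first $j-1$ bits. Round $j$ adds edges only inside its blocks, and it needs $N_{j-1}$ only there.

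We claim that for $x,y$ in a block $B$ of round $j$,
$$xy\in N_j\iff uv\in N_{j-1}\text{ for all }u,v\in B\text{ with }ux,yv\in W_j^=.\tag{2}$$
The forward implication follows from Lemma 1(2) and (3). For the converse, take any $u,v\in V$ with $ux,yv\in W_j^=$. Put $u'=u$ if $u\in B$, and $u'=x$ otherwise. Put $v'=v$ if $v\in B$, and $v'=y$ otherwise. Then $u'v'\in N_{j-1}$ by assumption. No edge entering or leaving $B$ was added in round $j$, so $uu',v'v\in W_{j-1}^=$. Hence $uv\in R$, which proves (2).

By (2), two matrix products on each block give $N_j$ inside that block. This suffices for the next round, whose blocks refine the present ones. Round $j$ has at most $2^{j-1}$ blocks, each with at most $2^{r-j+1}$ nodes. The total time is
$$O\Big(\sum_{j=1}^r2^{j-1}\,2^{(r-j+1)\omega}\Big)=O(n^\omega).\qquad∎$$

**Theorem 5 (Maximal transitive subrelations).** *Let $R$ be any binary relation on $n$ elements, and let $P\subseteq R$ be an SPO, possibly empty. A maximal SPO between $P$ and $R$, and a maximal transitive relation between $P$ and $R$, can both be computed in time $O(n^\omega)$, and in NC².*

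*Proof.* We use two sweeps and then merge some nodes into classes.

*First sweep.* Number the nodes in increasing order of their number of $P$-predecessors, breaking ties by input order. This gives a bijection $\lambda$ for which $P$ is forward. Let $W$ be the sweep of $P$ along $\lambda$. All its edges are forward, so it is an SPO.

*Second sweep.* Put
$$L(x)=\{v\mid xv\in W^=\},\qquad \nu(x)=\sum_{v\in L(x)}2^{\lambda(v)}.$$
The values $\nu(x)$ are distinct, because $x$ is the node of least level in $L(x)$. Let $\mu$ number the nodes in decreasing order of $\nu$. We claim:
$$\text{if }xy\in N(W)\text{ and }yx\notin W^=,\text{ then }\mu(x)<\mu(y).\tag{3}$$

Indeed, $x\in L(x)-L(y)$. Suppose $v\in L(y)$ and $\lambda(v)>\lambda(x)$. Then $xv\in N(W)$ by Lemma 1(2), and so $xv\in W$ by Lemma 2. Thus every node of $L(y)-L(x)$ has a level below $\lambda(x)$. These nodes contribute less than $2^{\lambda(x)}$ in total. Hence $\nu(x)>\nu(y)$, which proves (3).

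In particular, $W$ is forward for $\mu$. Let $Z$ be the sweep of $W$ along $\mu$; it is again an SPO. An edge of $N(Z)$ that is forward for $\mu$ lies in $Z$, by Lemma 2. For any other edge $xy\in N(Z)\subseteq N(W)$, (3) gives $yx\in W^=$. Therefore
$$xy\in N(Z)\ \Longrightarrow\ xy\in Z\ \text{ or }\ yx\in Z^=.\tag{4}$$
By Lemma 1(3) and (4), no SPO within $R$ properly contains $Z$. This is the required maximal SPO.

*Reversible edges.* Write $x\ge y$ for $xy\in Z^=$. Call $xy\in Z$ *reversible* if $yx\in N(Z)$. For such an edge let $I=\{z\mid x\ge z\ge y\}$. Whenever $u\ge y$ and $x\ge v$, Lemma 1(2) gives $uv\in N(Z)$. By (4), $u$ and $v$ are then comparable under $\ge$. This has two consequences.

- The set $I$ is a chain, and $I\times I\subseteq N(Z)$.
- A node $u\notin I$ above some node of $I$ is above all of $I$. Indeed, $u$ is comparable with $x$, and $x\ge u$ would put it in $I$. The same holds with "below" in place of "above".

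Call a reversible edge a *link* if $|I|=2$. If $xy$ and $x'y$ were distinct links, the second property would give $x'>x>y$. This contradicts that $x'y$ is a link. Symmetrically, no node starts two links. So the links form disjoint paths, where a node on no link counts as a path by itself.

By the first property, the ends of a reversible edge lie on the same path. Now let $J$ be a segment of a path. Applying the second property to each link of $J$ shows that a node outside $J$ has the same $Z$-relationship with all nodes of $J$.

*Merging.* Cut each path into segments greedily from the top. A segment starts with the first unassigned node. It takes the next node as long as the enlarged segment $J$ satisfies $J\times J\subseteq R$. Put
$$T=Z\cup\bigcup_J\big(R\cap(J\times J)\big).$$
Inside a segment, $T$ is complete unless the segment is a single node without a loop. Between two segments, $T$ agrees with $Z$, and $Z$ does not distinguish the nodes of a segment from outside. Hence $T$ is transitive.

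Suppose that a transitive $T'\subseteq R$ properly contains $T$, and take $yx\in T'-T$. Then $yx\in N(Z)$ by Lemma 1(3). All loops of $R$ are in $T$, so $xy$ is reversible by (4). Thus $x$ and $y$ lie on one path, and in different segments because $yx\notin T$.

Let $J$ be the segment of $x$, and let $z$ be the node following $J$. Since $x>z\ge y$ and $yx\in T'$, all nodes of $J\cup\{z\}$ lie on a closed $T'$-walk. So $(J\cup\{z\})^2\subseteq T'\subseteq R$, contradicting the greedy choice. Hence $T$ is maximal.

*Complexity.* Lemma 4 covers the two sweeps. The links are found from $N(Z)$ and $Z\circ Z$, using three matrix products. Radix sorting and the greedy cutting take time $O(n^2)$. Sorting and the greedy cutting can also be done in logarithmic space, hence in NC². ∎

With $R={\succ}-CON$ and $P=P^+$, Theorem 5 computes a preference-protecting minimal full contractor in time $O(n^\omega)$. The next proposition shows that this cannot be improved without faster Boolean matrix multiplication.

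**Proposition 1.** *Multiplication of $n\times n$ Boolean matrices reduces in time $O(n^2)$ to preference-protecting minimal contraction on $O(n)$ tuples. Triangle detection reduces in the same way to minimal contraction without protection.*

*Proof.* Take disjoint sets $X,Y,Z$ and relations $A\subseteq X\times Y$, $B\subseteq Y\times Z$ and $\emptyset\ne C\subseteq X\times Z$. Let ${\succ}=A\cup B\cup(X\times Z)$ and $CON=C$. A minimal full contractor equals $CON$ exactly when the tripartite graph $A\cup B\cup C$ has no triangle.

Now let $B=Y\times Z$ and $P^+=A$. An edge $yz$ must be removed if some $x$ has $xy\in A$ and $xz\in C$. Removing these edges and $CON$ leaves a transitive relation. So the protecting minimal full contractor is unique, and its part in $Y\times Z$ is the Boolean product $A^{\mathsf T}C$. ∎

## 7. The number of minimal full contractors

It is observed in [14] that a user may face many minimal full contractors. A sweep with two levels shows how many there can be.

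Let $p(t)$ be the number of SPOs contained in a fixed total order on $t$ elements. Brightwell, Prömel and Steger [2] proved that $p(t)=O(t\,2^{t^2/4})$.

**Theorem 6.** *Let $f(n)$ be the largest number of minimal full contractors of an instance on $n\ge3$ tuples. Then*
$$2^{\lfloor n^2/8\rfloor}\le f(n)\le p(\lfloor n/2\rfloor)\,p(\lceil n/2\rceil)=O\big(n^2\,2^{n^2/8}\big).$$

*Proof.* Fix a linear extension of $\succ$. Give level 0 to its first $\lfloor n/2\rfloor$ nodes and level 1 to the rest. Let $T$ be a maximal transitive subrelation of $R={\succ}-CON$, and let $P$ consist of its edges within a level.

The relation $P$ is transitive. All other edges of $T$ are forward, and they belong to $N(P)$ by Lemma 1(3). So $T$ is contained in the sweep of $P$, and equals it by Lemma 2 and maximality. Thus $T$ is determined by its restrictions to the two levels, which gives the upper bound.

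For the lower bound, take a total order that lists $s_1,\dots,s_a$, then a set $M$ of $n-2a$ nodes, then $t_1,\dots,t_a$. Let $CON=\{s_it_i\mid1\le i\le a\}$. For every $i$ and every $x\in M$, choose exactly one of $s_ix$ and $xt_i$.

The chosen edges contain no $CON$-detour, so they extend to a maximal transitive subrelation of $R$. Different choices give different extensions, since no extension contains both $s_ix$ and $xt_i$. Finally, $a(n-2a)=\lfloor n^2/8\rfloor$ when $a$ is an integer nearest to $n/4$. ∎

## 8. Related work

### 8.1. Contraction and transitive subrelations

Full contractors, strata, protection and the prefix contraction are due to Mindolin and Chomicki [14]. So is the operator we write as $N$, in complemented form. They bound the running time of their finite algorithm by $O(|CON|^2\,m\log m)$.

The closest algorithmic work is that of Chakraborty et al. [3]. They find a maximal transitive subrelation in time $O(n^2+nm)$ by scanning the nodes in sequence. For extending a given transitive subrelation, they mention the naive bound $O(n^{\omega+2})$. Theorem 5 gives $O(n^\omega)$ for the first problem, and also for the second when the given subrelation is an SPO.

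The edges of a directed cut form a transitive relation, a fact used for approximation in [3, 11]. Without protection, such a cut is the first round of our sweep. Minimizing the *number* of changed edges is a different problem, which is NP-hard even for acyclic relations [17].

### 8.2. Parallel algorithms and counting

Theorems 4 and 5 resemble the situation for maximal independent sets in graphs. Finding the lexicographically first one is P-complete [7], while some maximal independent set can be found in NC [12]. The algorithms for graphs do not directly apply here, because the forbidden sets are $CON$-detours of unbounded length.

Several of our tools are standard. Colouring edges by a bit in which the labels of their ends differ is familiar from arc colourings [9] and deterministic coin tossing [6]. The block recursion of Lemma 4 follows the pattern of Munro's transitive closure algorithm [15]. The rule in Lemma 3 is the usual labelling of winning positions in an acyclic game. The lower bound in Theorem 6 adapts the known matching construction for maximal triangle-free graphs, whose number Balogh and Petříčková [1] showed to be $2^{n^2/8+o(n^2)}$.

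## 9. Conclusions and future work

On finite instances with at most $k$ strata, the smallest relational algebra program for the prefix contraction has size $\Theta(k)$. If any minimal contraction is acceptable, the size drops to $\Theta(\log k)$, with or without protected preferences.

The lower bound for the prefix contraction allows arbitrary selection predicates, whereas the logarithmic lower bound allows only equality and order. We do not know whether arithmetic on tuple identifiers permits a sublogarithmic, or even constant, number of rounds. We also leave open whether the factor $n^2$ in Theorem 6 can be removed.
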